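\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Correlated Service Times and Convergence to the Mean Cycle Time in Balanced Tandem and Multistage Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}

\begin{document}

\maketitle

\begin{abstract}
Consider an acyclic fork-join network with independent, identically distributed customers, whose service times have finite variances and the same mean $\gamma$ at every node. The $k$th service cycle ends on average at time $k\gamma+\Lambda\sqrt{k}+o(\sqrt{k})$. We ask how $\Lambda$ depends on the correlations between the nodes. For $n$ queues in tandem, suppose that the standard deviation $d(h)$ of the difference between two service times of a customer depends only on the distance $h$ between the nodes. We prove that $\Lambda$ is then within absolute constant factors of $\sqrt{n}\,(\sum_{h<n}d(h)^{4/3}h^{-5/3})^{3/4}$. We also give bounds for tandem queues with arbitrary covariances, an extension to multistage fork-join networks and, under a fourth moment condition, a consequence for response times in heavy traffic.
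\\

\textit{Key-Words:} tandem queues, fork-join networks, dependent service times, mean cycle time, last passage percolation, generic chaining.
\end{abstract}

\section{Introduction}

An acyclic fork-join network \cite{BMT} models a stream of jobs, each made up of tasks that dedicated servers must perform in a prescribed partial order. Queues in tandem are the simplest case. In practice, the tasks of one job seldom have independent lengths. A long message is slow on every link, and a difficult workpiece is slow on all machines that perform similar operations.

Krivulin \cite{Kri} used a $(\max,+)$-linear description of these networks to bound the mean cycle time $\gamma=\lim\|\bm{x}(k)\|/k$, where $\|\bm{x}(k)\|$ is the time by which every server has completed $k$ services. He observed that his bounds permit dependence between the nodes, and simulated a network in which this dependence is gradually strengthened. The estimates of $\gamma$ went down. However, $\gamma$ itself equals the common mean service time in all these experiments (see Lemma~\ref{L-LIM}, and \cite{KN} for independent nodes in tandem). What the dependence changes is the second term in the expansion
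\begin{equation}\label{e-exp}
\E\|\bm{x}(k)\|=k\gamma+\Lambda\sqrt{k}+o(\sqrt{k}),\qquad k\to\infty.
\end{equation}
This raises the question of how to read the size of $\Lambda$ from the covariances of the service times.

For $n$ independent identical nodes in tandem, with service time variance $\sigma^{2}$, the answer is well known. Glynn and Whitt \cite{GW} reduced the problem to a functional of Brownian motion and found the order $\sigma\sqrt{n}$. In fact $\Lambda\sim2\sigma\sqrt{n}$ \cite{Sep}, and $\Lambda/\sigma$ is the mean largest eigenvalue in the Gaussian unitary ensemble \cite{Bar}. Work on dependent service times has concentrated on times that are equal at all nodes \cite{Box,PW}, on light traffic \cite{Wol}, and on tail exponents \cite{Lel}. We know of no estimate of $\Lambda$ that has the right order, uniformly in $n$, for a general correlation function.

In this paper we obtain such an estimate. Suppose that the customers are independent and identically distributed (i.i.d.), that the $n$ nodes of a tandem system have equal means and finite variances, and that the difference between the service times of a customer at nodes $i$ and $j$ has standard deviation $d(|i-j|)$. Then, up to absolute constant factors,
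\begin{equation}\label{e-main}
\Lambda\asymp\sqrt{n}\left(\sum_{h=1}^{n-1}\frac{d(h)^{4/3}}{h^{5/3}}\right)^{3/4}.
\end{equation}
The function $d$ need not be monotone or regular, and the correlations may have either sign. Formula (\ref{e-main}) follows from a double inequality valid for tandem queues with any covariance matrix.

One further case of (\ref{e-main}) is essentially known in another setting. For $d(h)^{2}=h$, the formula gives $\sqrt{n}\ln^{3/4}n$, which is the Gaussian counterpart of the up-right matching theorem of Shor \cite{Sho}, Leighton and Shor \cite{LS}, and Rhee and Talagrand \cite{RT}. The same exponent appears in the random field Ising model \cite{DW}. Sharp asymptotics for curves of bounded Dirichlet energy in a Brownian potential are obtained in \cite{OPW,OP}, and fluctuation exponents for fractional Brownian potentials in \cite{DEP}. These results concern self-similar noise, whereas (\ref{e-main}) tells how scales of arbitrary strengths combine. We borrow two ideas from this literature. Our lower bound refines a path by thin triangles, as in \cite{Sho,DW}. Our upper bound uses square summability of approximation errors, as in Talagrand's treatment of matchings \cite[Chapter~4]{Tal}.

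Section~\ref{S-PRE} recalls two Gaussian inequalities, and Section~\ref{S-APP} proves an approximation lemma for monotone functions. The network model and the coefficient $\Lambda$ are introduced in Section~\ref{S-MOD}. Upper and lower bounds are derived in Sections~\ref{S-UPP} and~\ref{S-LOW}. They are combined in Section~\ref{S-MAIN}, which also treats multistage networks and response times. Section~\ref{S-DEX} contains examples.

\section{Preliminary Definitions and Results}\label{S-PRE}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. All powers are ordinary powers. We write $\|\cdot\|$ for the largest entry of a vector or matrix, $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\#$ for cardinality, and $\|\cdot\|_{2}$ for the $L^{2}$ norm of a scalar or vector function on $[0,1]$. Distances between functions are taken in this last norm.

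Let $W(t)$ be a standard Brownian motion in a finite-dimensional Euclidean space. For a square integrable function $g$ with values in that space, put
$$
W[g]=\int_{0}^{1}\langle g(t),dW(t)\rangle.
$$
This is a centred Gaussian variable with variance $\|g\|_{2}^{2}$.

The first statement is Gaussian concentration together with its usual consequence for maxima \cite[Chapters~2 and~5]{BLM}.

\begin{proposition}\label{P-CON}
Let $Y$ be a $b$-Lipschitz function of a standard Gaussian vector, or an integrable supremum of variables $W[g]$ with $\|g\|_{2}\le b$. Then $\E e^{s(Y-\E Y)}\le e^{s^{2}b^{2}/2}$ for all real $s$. If $Y_{1},\ldots,Y_{Q}$ are such variables, with any joint distribution, then
$$
\E\max_{j}Y_{j}\le\max_{j}\E Y_{j}+b\sqrt{2\ln Q},\qquad
\E\min_{j}Y_{j}\ge\min_{j}\E Y_{j}-b\sqrt{2\ln Q}.
$$
\end{proposition}

The second is the generic chaining bound \cite[Chapter~2]{Tal}.

\begin{proposition}\label{P-CHA}
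Let $S,S_{0},S_{1},\ldots$ be nonempty finite sets of square integrable functions, with $\ln\#S_{m}\le B2^{m}$ for all $m$. Then
$$
\E\max_{g\in S}W[g]\le C_{B}\left(\operatorname{diam}S+\max_{g\in S}\sum_{m\ge0}2^{m/2}\dist(g,S_{m})\right),
$$
where $C_{B}$ depends only on $B$.
\end{proposition}

The customary statement has $S_{m}\subset S$, $\#S_{0}=1$ and $\#S_{m}\le2^{2^{m}}$. To reduce to it, replace each point of $S_{m}$ by a nearest point of $S$, which at most doubles the distances, and shift the index $m$ by a number depending on $B$.

\section{Approximation of Monotone Functions}\label{S-APP}

Let $\mathcal{M}$ be the set of continuous nondecreasing functions $\pi$ on $[0,1]$ that satisfy $\pi(0)=0$, $\pi(1)=1$ and are piecewise linear with finitely many dyadic breakpoints.

It is classical that $e^{C2^{m}}$ functions suffice to approximate all of $\mathcal{M}$ within $2^{-m}$. We need the stronger fact that, for each single function, the errors multiplied by $2^{m}$ are square summable. The proof uses the adaptive partitions of Birman and Solomyak \cite{BS}.

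\begin{lemma}\label{L-APP}
There are finite sets $F_{m}\subset L^{2}[0,1]$, $m\ge0$, with $\ln\#F_{m}\le C2^{m}$, such that
$$
\sum_{m\ge0}\bigl(2^{m}\dist(\pi,F_{m})\bigr)^{2}\le C\qquad\mbox{for all }\pi\in\mathcal{M}.
$$
\end{lemma}

\begin{proof}
Fix $\pi\in\mathcal{M}$. For a dyadic interval $I\subset[0,1]$ with left and right halves $I'$ and $I''$, let $\mu(I)$ be the increment of $\pi$ over $I$. Define $\eta_{I}\in[-1,1]$ by
$$
\mu(I')=\tfrac12(1+\eta_{I})\mu(I),\qquad\mu(I'')=\tfrac12(1-\eta_{I})\mu(I),
$$
with $\eta_{I}=0$ if $\mu(I)=0$. Let $\psi_{I}$ be the tent function that equals $1$ at the midpoint of $I$, vanishes outside the interior of $I$, and is linear on each half. Successive linear interpolation gives the finite expansion
\begin{equation}\label{e-fs}
\pi(t)=t+\tfrac12\sum_{I}\eta_{I}\mu(I)\psi_{I}(t).
\end{equation}

Put $\nu(I)=|I|^{1/3}\mu(I)^{2/3}$. By the binomial series,
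$$
\nu(I')+\nu(I'')=\nu(I)\,\frac{(1+\eta_{I})^{2/3}+(1-\eta_{I})^{2/3}}{2}\le\nu(I)\left(1-\frac{\eta_{I}^{2}}{9}\right).
$$
Since $\nu([0,1])=1$, telescoping yields
\begin{equation}\label{e-en}
\sum_{I}\eta_{I}^{2}\nu(I)\le9.
\end{equation}
Moreover, the sum of $\nu$ over any family of nonoverlapping dyadic intervals is at most $1$.

For $j\ge0$, let $\mathcal{L}_{j}=\{I:2^{-j-1}<\nu(I)\le2^{-j}\}$. Passing to a half multiplies $\nu$ by at most $2^{-1/3}$, so a nested chain in $\mathcal{L}_{j}$ has at most three members. Hence $\mathcal{L}_{j}$ is a union of three nonoverlapping families, and $\#\mathcal{L}_{j}\le6\cdot2^{j}$.

Write (\ref{e-fs}) as $\pi(t)=t+\sum_{j}g_{j}(t)$, where $g_{j}$ collects the terms with $I\in\mathcal{L}_{j}$. As $\|\psi_{I}\|_{2}^{2}=|I|/3$, we have
$$
\|g_{j}\|_{2}^{2}\le\tfrac14\sum_{I\in\mathcal{L}_{j}}\eta_{I}^{2}\nu(I)^{3}\le4^{-j}e_{j}^{2},
\qquad\mbox{where}\quad
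e_{j}^{2}=\tfrac14\sum_{I\in\mathcal{L}_{j}}\eta_{I}^{2}\nu(I).
$$
By (\ref{e-en}), $\sum_{j}e_{j}^{2}\le9/4$, and in particular $\|g_{j}\|_{2}\le2$.

The set $\mathcal{L}_{0}\cup\cdots\cup\mathcal{L}_{j}$ is a rooted subtree of the dyadic tree with at most $12\cdot2^{j}$ vertices. There are at most $4^{N}$ rooted subtrees with $N$ vertices. Therefore $g_{j}$ lies in one of at most $e^{C2^{j}}$ linear spaces of dimension at most $12\cdot2^{j}$, and the list of these spaces does not depend on $\pi$.

Let $j\le m$. In each listed space, and for each of the $2m+2$ radii $r=2,1,\frac12,\ldots,4^{-m}$, choose a $4^{j-m}r$-net of the ball of radius $r$ about the origin. By comparison of volumes, $(3\cdot4^{m-j})^{12\cdot2^{j}}$ points suffice. The union $F_{jm}$ of these nets satisfies
$$
\dist(g_{j},F_{jm})\le4^{j-m}\bigl(2\|g_{j}\|_{2}+4^{-m}\bigr).
$$
Let $F_{m}$ consist of all functions $t+\sum_{j\le m}\widetilde{g}_{j}(t)$ with $\widetilde{g}_{j}\in F_{jm}$. Then
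$$
\ln\#F_{m}\le\sum_{j=0}^{m}\bigl(C2^{j}(1+m-j)+\ln(2m+2)\bigr)\le C2^{m}.
$$
Approximating $g_{j}$ for $j\le m$ and dropping it for $j>m$, we obtain
$$
2^{m}\dist(\pi,F_{m})\le2\sum_{j\ge0}2^{-|j-m|}e_{j}+2^{1-m}.
$$
By Young's convolution inequality, the right side has $\ell^{2}$ norm at most $C$.
\end{proof}

\section{The Network Model}\label{S-MOD}

We use the model of \cite{Kri} with empty internal buffers at the start. The nodes of a finite acyclic graph are single servers with unlimited buffers, working in order of arrival. A node without predecessors is a source and has an infinite supply of customers. Let $\tau_{ik}\ge0$ be the $k$th service time at node $i$, and $\mathbf{P}(i)$ the set of immediate predecessors of $i$. With $\oplus=\max$ and $\otimes=+$, the departure times satisfy
\begin{equation}\label{e-dyn}
x_{i}(k)=\tau_{ik}\otimes\Bigl(x_{i}(k-1)\oplus\bigoplus_{j\in\mathbf{P}(i)}x_{j}(k)\Bigr),\qquad x_{i}(0)=0.
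\end{equation}
The $k$th service cycle ends at time $\|\bm{x}(k)\|=\max_{i}x_{i}(k)$. We also write $\|\mathcal{T}_{k}\|=\max_{i}\tau_{ik}$.

The following assumptions hold throughout. The vectors $(\tau_{ik})_{i}$, $k=1,2,\ldots$, are i.i.d.\ with finite second moments, and the network is \emph{balanced}, that is, $\E\tau_{i1}=\gamma$ for all $i$. The entries of one vector may depend on each other in any way.

\subsection{The Second-Order Coefficient}

Choose Euclidean vectors $v_{i}$ with $\langle v_{i},v_{j}\rangle=\operatorname{Cov}(\tau_{i1},\tau_{j1})$, and put
$$
d_{ij}=|v_{i}-v_{j}|=\sqrt{\operatorname{Var}(\tau_{i1}-\tau_{j1})}.
$$
A \emph{route} is a path $(i_{1},\ldots,i_{q})$ from a source to a node without successors. A route and times $0=t_{0}\le\cdots\le t_{q}=1$ define a \emph{schedule} $\zeta$, the step function equal to $i_{s}$ on $(t_{s-1},t_{s})$. Note that a schedule may spend no time at some nodes of its route. We define
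\begin{equation}\label{e-lam}
\Lambda=\E\sup_{\zeta}W[v_{\zeta}],\qquad
W[v_{\zeta}]=\sum_{s=1}^{q}\langle v_{i_{s}},W(t_{s})-W(t_{s-1})\rangle.
\end{equation}
Translating or rotating all the $v_{i}$ does not change $\Lambda$. Hence, for a given graph, $\Lambda$ depends only on the distances $d_{ij}$.

The next lemma is the standard invariance principle, as in \cite{GW}.

\begin{lemma}\label{L-LIM}
Expansion (\ref{e-exp}) holds with $\Lambda$ given by (\ref{e-lam}).
\end{lemma}

\begin{proof}
Iteration of (\ref{e-dyn}) gives
\begin{equation}\label{e-lpp}
\|\bm{x}(k)\|=\max_{(i_{1},\ldots,i_{q})}\ \max_{1=k_{0}\le\cdots\le k_{q}=k}\ \sum_{s=1}^{q}\sum_{l=k_{s-1}}^{k_{s}}\tau_{i_{s}l},
\end{equation}
where the first maximum is over routes. Let $S_{i}$ be the linear interpolation of the partial sums of $\tau_{il}-\gamma$, and let $p$ be the number of arcs in a longest route. Then $\|\bm{x}(k)\|-k\gamma$ differs from
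$$
\sup_{\zeta}\sum_{s}\bigl(S_{i_{s}}(kt_{s})-S_{i_{s}}(kt_{s-1})\bigr)
$$
by at most $3(p+1)(\gamma+\max_{l\le k}\|\mathcal{T}_{l}\|)$. This error has mean $o(\sqrt{k})$, because the $\|\mathcal{T}_{l}\|$ are i.i.d.\ with finite second moment. By Donsker's theorem, the supremum divided by $\sqrt{k}$ converges in distribution to $\sup_{\zeta}W[v_{\zeta}]$. It is bounded in $L^{2}$ by Doob's inequality, so the means converge too.
\end{proof}

\subsection{Tandem Queues}

For $n\ge2$ nodes in tandem, the schedules are the nondecreasing functions from $[0,1]$ to $\{1,\ldots,n\}$.

For $1\le h<n$, consider the $n-h$ numbers $d_{i,i+h}$. Let $\du(h)$ be their maximum. Let $\dl(h)$ be their median, by which we mean the largest $b$ such that at least half of them are $\ge b$. The system is \emph{homogeneous} if $d_{ij}=d(|i-j|)$ for some function $d$, and then $\dl=\du=d$. This is so whenever the service times of a customer form a stationary sequence along the line.

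We also introduce the notation
$$
\Psi(d)=\left(\sum_{h=1}^{n-1}\frac{d(h)^{4/3}}{h^{5/3}}\right)^{3/4},\qquad
V=\max_{i_{0}<\cdots<i_{q}}\left(\sum_{s=1}^{q}d_{i_{s-1}i_{s}}^{2}\right)^{1/2},
$$
where the maximum is over increasing sequences of nodes of any length.

\section{An Upper Bound for Tandem Queues}\label{S-UPP}

Place the nodes at arbitrary points $0=y_{1}<\cdots<y_{n}=1$. Let $f$ be the continuous function on $\mathbb{R}$ with $f(y_{i})=v_{i}$ that is linear between these points and constant on each side of $[0,1]$. Its modulus of continuity
$$
\omega(s)=\sup_{|x-y|\le s}|f(x)-f(y)|
$$
is nondecreasing, subadditive, and constant for $s\ge1$.

\begin{lemma}\label{L-UPP}
For any choice of the points $y_{i}$,
$$
\Lambda\le C\left(\int_{0}^{1}\frac{\omega(s)^{4/3}}{s^{5/3}}\,ds\right)^{3/4}.
$$
\end{lemma}

\begin{proof}
By continuity of $W$, the number $\Lambda$ is the supremum of the expected maxima over finite sets of schedules. For a schedule $\zeta$, we have $v_{\zeta}=f\circ y_{\zeta}$, and $y_{\zeta}$ is an $L^{2}$ limit of members of $\mathcal{M}$. Since $f$ is Lipschitz, it suffices to bound $\E\max_{\pi}W[f\circ\pi]$ for an arbitrary finite subset of $\mathcal{M}$.

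Subadditivity gives $\omega(s)\le(1+s/r)\omega(r)$ for $r>0$. Taking $r=\|g-g'\|_{2}$, we find
$$
\|f\circ g-f\circ g'\|_{2}\le2\omega(\|g-g'\|_{2}).
$$
Apply Proposition~\ref{P-CHA} with $S_{m}=\{f\circ g:g\in F_{m}\}$, where the $F_{m}$ come from Lemma~\ref{L-APP}. With $r_{m}=\min\{1,\dist(\pi,F_{m})\}$, this gives
\begin{equation}\label{e-ch}
\Lambda\le C\omega(1)+C\sup_{\pi\in\mathcal{M}}\sum_{m\ge0}2^{m/2}\omega(r_{m}).
\end{equation}

Fix $\pi$, and put $a_{l}=2^{l/2}\omega(2^{-l})$ for $l\ge0$. Let the $l$th group consist of the indices $m$ with $2^{-l-1}<r_{m}\le2^{-l}$. Since $r_{m}\to0$, a nonempty group has a largest element $m(l)$. Its contribution to the sum in (\ref{e-ch}) is at most
$$
4\cdot2^{m(l)/2}\omega(2^{-l})\le4\sqrt{2}\,a_{l}\bigl(2^{m(l)}r_{m(l)}\bigr)^{1/2}.
$$
The indices $m(l)$ are distinct. By H\"older's inequality and Lemma~\ref{L-APP}, the sum is therefore at most
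$$
4\sqrt{2}\Bigl(\sum_{l}a_{l}^{4/3}\Bigr)^{3/4}\Bigl(\sum_{m}(2^{m}r_{m})^{2}\Bigr)^{1/4}\le C\Bigl(\sum_{l}a_{l}^{4/3}\Bigr)^{3/4}.
$$
Finally, $\omega(1)=a_{0}$, and the inequality $\omega(2s)\le2\omega(s)$ shows that $\sum_{l}a_{l}^{4/3}$ is at most $C$ times the integral in the statement.
\end{proof}

\section{Lower Bounds for Tandem Queues}\label{S-LOW}

We begin with a bound that uses a single subdivision of time.

\begin{lemma}\label{L-ONE}
We have $\Lambda\ge\sqrt{2/\pi}\,V$, and $V^{2}\ge n\,\dl(h)^{2}/(4h)$ for $1\le h<n$.
\end{lemma}

\begin{proof}
Assume $V>0$, and take a sequence $i_{0}<\cdots<i_{q}$ that attains $V$. Divide $[0,1]$ into consecutive intervals of lengths $\ell_{s}=d_{i_{s-1}i_{s}}^{2}/V^{2}$. In the $s$th interval, switch from node $i_{s-1}$ to node $i_{s}$ at the best moment. By the reflection principle, this interval contributes $d_{i_{s-1}i_{s}}\sqrt{2\ell_{s}/\pi}$ on average. Summation gives the first inequality.

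Splitting the indices into residue classes modulo $h$, we get
$$
hV^{2}\ge\sum_{i=1}^{n-h}d_{i,i+h}^{2}\ge\frac{n-h}{2}\,\dl(h)^{2}.
$$
This proves the second inequality for $h\le n/2$. For $h>n/2$, it follows from $V\ge\dl(h)$.
\end{proof}

The next lemma shows that the gains from many subdivisions add up, subject to a quadratic constraint.

\begin{lemma}\label{L-MUL}
Let $1\le N_{1}<\cdots<N_{q}$ be integer powers of $K=2^{10}$, and let $h_{1},\ldots,h_{q}$ be positive integers such that
\begin{equation}\label{e-bud}
\sum_{s=1}^{q}\left(\frac{N_{s}h_{s}}{n}\right)^{2}\le\frac{1}{1200^{2}}.
\end{equation}
Then $\Lambda\ge c\sum_{s=1}^{q}\sqrt{N_{s}}\,\dl(h_{s})$.
\end{lemma}

\begin{proof}
In this proof, $f(x)=v_{\lceil x\rceil}$ for $0<x\le n$. Every continuous increasing path $z:[0,1]\to[0,n]$ defines the schedule $\lceil z\rceil$, whose value is $W[f\circ z]$. We start with $z(t)=nt$, whose value has mean zero, and improve the path in $q$ steps.

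Consider step $s$, and write $N=N_{s}$, $h=h_{s}$, $b=\dl(h)$ and $H=60h$. We may assume $b>0$. Divide $[0,1]$ into $N$ equal cells. The step adds tents $\alpha_{I}\psi_{I}$ with $0\le\alpha_{I}\le H$ to the path, on some of the cells $I$. The breakpoints created by earlier steps are endpoints of the present cells, so $z$ is linear on each cell when the step begins.

Call a cell \emph{regular} if the slope of $z$ on it lies in $[n/2,2n]$. Tents will be added only on regular cells. A tent changes the slope by at most $2HN\le n/10$, so the path remains increasing and keeps its endpoints.

\emph{Most of the line is covered by regular cells.} The derivatives of tents on distinct dyadic intervals are orthogonal. Hence, whatever the earlier choices, (\ref{e-bud}) gives
$$
\int_{0}^{1}\left(\frac{z'(t)}{n}-1\right)^{2}dt\le\sum_{r<s}\left(\frac{120N_{r}h_{r}}{n}\right)^{2}\le\frac{1}{100}.
$$
For $u\notin[1/2,2]$, we have $u\le2(u-1)^{2}$. The image under $z$ of the irregular cells therefore has measure at most $n/50$.

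\emph{Many cells admit a useful tent.} Call a node $i\le n-2h$ \emph{good} if
$$
\sum_{j=1}^{2h}d_{i,i+j}^{2}\ge\frac{hb^{2}}{4}.
$$
Suppose that $i\le n-3h$ and $d_{i,i+h}\ge b$. Summing the inequalities
$$
b^{2}\le2d_{i,i+h+j}^{2}+2d_{i+h,i+h+j}^{2},\qquad j=1,\ldots,h,
$$
we see that $i$ or $i+h$ is good. There are at least $(n-h)/2-2h$ such indices $i$. Since $h\le n/1200$, at least $(n-5h)/4\ge n/5$ nodes are good.

Let $U$ be the set of times $t$ such that $t$ lies in a regular cell $I$, $\psi_{I}(t)\ge1/20$, and $\lceil z(t)\rceil$ is good. The second condition removes one twentieth of the image of each cell. Thus
$$
|z(U)|\ge\frac{n}{5}-\frac{n}{20}-\frac{n}{50}\ge\frac{n}{10}.
$$
As $z'\le2n$ on $U$, we get $|U|\ge1/20$. Consequently, there are $M=\lceil N/40\rceil$ cells with $|U\cap I|\ge1/(40N)$, and these cells are regular.

For $t\in U\cap I$, we have $3h\le H\psi_{I}(t)\le H$. So, as $\alpha$ runs over $[0,H]$, the point $z(t)+\alpha\psi_{I}(t)$ sweeps the interval $(i,i+2h]$, where $i=\lceil z(t)\rceil$. For each of the $M$ cells, it follows that
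$$
\frac{1}{H}\int_{0}^{H}\|f\circ(z+\alpha\psi_{I})-f\circ z\|_{2}^{2}\,d\alpha
\ge\frac{1}{40N}\cdot\frac{hb^{2}}{4H}=\frac{b^{2}}{9600N}.
$$
We can therefore choose $\alpha_{I}$ so that the function $u_{I}=f\circ(z+\alpha_{I}\psi_{I})-f\circ z$ satisfies $\|u_{I}\|_{2}\ge b/(100\sqrt{N})$. We select the $M$ cells and the numbers $\alpha_{I}$ by a fixed rule that depends only on the current path.

\emph{The gain.} In each selected cell, add the tent if and only if $W[u_{I}]>0$. The functions $e_{I}=u_{I}/\|u_{I}\|_{2}$ are supported on different cells and so are orthonormal. The value of the path increases by
$$
\sum_{I}W[u_{I}]^{+}\ge\frac{b}{100\sqrt{N}}\,Y_{z},\qquad Y_{z}=\sum_{I}W[e_{I}]^{+}.
$$
For a fixed path $z$, the variable $Y_{z}$ is a $\sqrt{M}$-Lipschitz function of a standard Gaussian vector, with mean $M/\sqrt{2\pi}$.

The actual path depends on $W$. However, it is determined by the binary decisions of the earlier steps, whose number is at most
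$$
\sum_{r<s}N_{r}\le\frac{N}{1023}\le\frac{40M}{1023}.
$$
It thus belongs to a deterministic set of at most $2^{40M/1023}$ paths. Proposition~\ref{P-CON}, applied to the minimum over this set, gives
$$
\E\min_{z}Y_{z}\ge\frac{M}{\sqrt{2\pi}}-M\sqrt{\frac{80\ln2}{1023}}\ge\frac{M}{7}.
$$
So step $s$ increases the expected value by at least $cb\sqrt{N}$. The expected value of the final path is at most $\Lambda$, and the lemma follows.
\end{proof}

\section{Evaluation of the Second-Order Coefficient}\label{S-MAIN}

\subsection{Tandem Queues}

The preceding lemmas lead to the main result.

\begin{theorem}\label{T-MAIN}
For a balanced tandem system with $n\ge2$ nodes and any covariance matrix,
$$
c\sqrt{n}\,\Psi(\dl)\le\Lambda\le C\sqrt{n}\,\Psi(\du).
$$
In particular, if the system is homogeneous, then $\Lambda\asymp\sqrt{n}\,\Psi(d)$.
\end{theorem}

\begin{proof}
For the right inequality, apply Lemma~\ref{L-UPP} with $y_{i}=(i-1)/(n-1)$. Put $D(h)=\max_{j\le h}\du(j)$. Then $\omega(s)\le(n-1)sD(1)$ for all $s$, and $\omega(h/(n-1))\le3D(h)$ for $1\le h<n$. Splitting the integral at the points $y_{i}$, we obtain $\Lambda\le C\sqrt{n}\,\Psi(D)$.

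With $\du(0)=0$, the triangle inequality gives $\du(h)\le\du(j)+\du(h-j)$ for $1\le j\le h$. Averaging over $j$ and using Jensen's inequality, we get
$$
\du(h)^{4/3}\le\Bigl(\frac{2}{h}\sum_{j=1}^{h}\du(j)\Bigr)^{4/3}\le2^{4/3}\sum_{j=1}^{h}\frac{\du(j)^{4/3}}{j}.
$$
The last expression is nondecreasing in $h$, so it also bounds $D(h)^{4/3}$. Since $\sum_{h\ge j}h^{-5/3}\le Cj^{-2/3}$, we conclude that $\Psi(D)\le C\Psi(\du)$.

For the left inequality, consider the integers $l\ge0$ with $2^{l}<n$. Let $h_{l}$ maximize $\dl(h)$ over $2^{l}\le h<\min(2^{l+1},n)$, and put
$$
a_{l}=2^{-l/2}\dl(h_{l}),\qquad A=\Bigl(\sum_{l}a_{l}^{4/3}\Bigr)^{3/4}.
$$
Then $\Psi(\dl)\le A$, so it suffices to prove $\Lambda\ge c\sqrt{n}\,A$. Assume $A>0$, discard the indices with $a_{l}=0$, and set
$$
\theta_{l}=(a_{l}/A)^{2/3},\qquad\kappa=1/2400.
$$
Note that $\sum_{l}\theta_{l}^{2}=1$. By Lemma~\ref{L-ONE}, $\Lambda\ge c\sqrt{n}\,a_{l}$ for every $l$. This settles the case in which some $\theta_{l}$ exceeds $\kappa/4$, and we now assume that none does.

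Let $N_{l}$ be the power of $K$, with an integer exponent of either sign, for which
\begin{equation}\label{e-Nl}
N_{l}\le\kappa n\theta_{l}2^{-l}<KN_{l}.
\end{equation}
If $N_{l}<1$, then $\theta_{l}<2^{l}/(\kappa n)$. Over such indices, the sum of $\theta_{l}$ is at most $2/\kappa$, so the sum of $\theta_{l}^{2}$ is at most $1/2$. Discard these indices too.

Group the remaining indices by the value of $N_{l}$. If $l^{*}$ is the largest index in a group, then (\ref{e-Nl}) gives $\theta_{l}\le K2^{l-l^{*}}\theta_{l^{*}}$ throughout the group. The sum of $\theta_{l}^{2}$ over the group is thus at most $2K^{2}\theta_{l^{*}}^{2}$. Hence the set $J$ of the largest indices of all groups satisfies
$$
\sum_{l\in J}\theta_{l}^{2}\ge\frac{1}{4K^{2}}.
$$

The numbers $N_{l}$ with $l\in J$ are distinct, and $N_{l}h_{l}/n\le2\kappa\theta_{l}=\theta_{l}/1200$. So (\ref{e-bud}) holds, and Lemma~\ref{L-MUL} applies after sorting by $N_{l}$. Together with (\ref{e-Nl}), it gives
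$$
\Lambda\ge c\sum_{l\in J}\sqrt{N_{l}}\,2^{l/2}a_{l}
\ge c\sqrt{n}\sum_{l\in J}\theta_{l}^{1/2}a_{l}
=c\sqrt{n}\,A\sum_{l\in J}\theta_{l}^{2}\ge c\sqrt{n}\,A.\qedhere
$$
\end{proof}

When the medians and maxima are far apart, the variation $V$ still determines $\Lambda$ up to a logarithmic factor. The upper bound below is essentially a form of the up-right matching bound \cite{LS,RT}.

\begin{theorem}\label{T-VAR}
For a balanced tandem system with $n\ge2$ nodes and any covariance matrix,
$$
\sqrt{2/\pi}\,V\le\Lambda\le CV\ln^{3/4}n.
$$
For every $n$, each bound is attained up to an absolute factor by some system with $V>0$.
\end{theorem}

\begin{proof}
The left inequality is in Lemma~\ref{L-ONE}. For the right one, assume $V>0$, and let $V_{i}$ be the variation of the first $i$ nodes, with $V_{1}=0$. Then $d_{ij}^{2}\le V_{j}^{2}-V_{i}^{2}$ for $i<j$. Choose
$$
y_{i}=\frac12\left(\frac{V_{i}^{2}}{V^{2}}+\frac{i-1}{n-1}\right).
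$$
We have $d_{ij}^{2}\le2V^{2}(y_{j}-y_{i})$ and $y_{i+1}-y_{i}\ge1/(2n)$. Hence $\omega(s)\le CV\min(\sqrt{s},s\sqrt{n})$, and Lemma~\ref{L-UPP} gives the bound.

Let $\xi_{1},\xi_{2},\ldots$ be independent exponential variables of mean $1$. For $\tau_{i1}=\xi_{i}$, we have $d(h)^{2}=2$. For $\tau_{i1}=\xi_{i}+\cdots+\xi_{i+n-1}$, we have $d(h)^{2}=2h$. In both cases $V^{2}=2(n-1)$, while Theorem~\ref{T-MAIN} gives $\Lambda\asymp\sqrt{n}$ and $\Lambda\asymp\sqrt{n}\ln^{3/4}n$, respectively.
\end{proof}

\subsection{Multistage Fork-Join Networks}

In this subsection, $n\ge2$ counts stages. The nodes are divided into nonempty sets $\mathbf{N}_{1},\ldots,\mathbf{N}_{n}$ of any sizes, and the arcs lead from every node of a stage to every node of the next. Put
$$
w_{i}=\E\max_{j\in\mathbf{N}_{i}}\langle v_{j},W(1)\rangle.
$$
This is the Gaussian analogue, for stage $i$, of the gap $\E\|\mathcal{T}_{1}\|-\gamma$ between the upper and lower bounds of \cite{Kri}.

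\begin{theorem}\label{T-STA}
In a balanced multistage network with any covariance matrix, fix a route, and let $\Lambda_{0}$ be the coefficient of the tandem system formed by its nodes. Then
$$
\max\Bigl\{\Lambda_{0},\Bigl(\sum_{i}w_{i}^{2}\Bigr)^{1/2}\Bigr\}\le\Lambda\le\Lambda_{0}+C\sqrt{n}\,\max_{i}w_{i}.
$$
In particular, if this tandem system is homogeneous and $w_{i}=w$ for all $i$, then $\Lambda\asymp\sqrt{n}\,(w+\Psi(d))$.
\end{theorem}

\begin{proof}
Clearly $\Lambda\ge\Lambda_{0}$. Giving stage $i$ a fixed time interval of length proportional to $w_{i}^{2}$, and choosing the best node on that interval, yields the other lower bound.

Put $w=\max_{i}w_{i}$. Let $j_{i}$ be the node of the fixed route at stage $i$, and let $B_{i}=\{v_{j}-v_{j_{i}}:j\in\mathbf{N}_{i}\}$. Then $\Lambda\le\Lambda_{0}+\E Y$, where
$$
Y=\sup_{0=t_{0}\le\cdots\le t_{n}=1}\ \sum_{i=1}^{n}\max_{u\in B_{i}}\langle u,W(t_{i})-W(t_{i-1})\rangle.
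$$
Since $0\in B_{i}$, every $u\in B_{i}$ satisfies $|u|\le\sqrt{2\pi}\,w$, and the seminorm $|x|_{i}=\max_{u\in B_{i}}|\langle u,x\rangle|$ satisfies $\E|W(1)|_{i}\le2w$.

Classify the time vectors by the integers $\lfloor nt_{i}\rfloor$. There are at most $4^{n}$ classes. Within a class, $t_{i-1}$ and $t_{i}$ lie in a fixed interval $J_{i}$, and $\sum_{i}|J_{i}|\le2$. By L\'evy's maximal inequality,
$$
\E\sup_{s,t\in J_{i}}|W(t)-W(s)|_{i}\le8w\sqrt{|J_{i}|}.
$$
The supremum over one class therefore has mean at most $8w\sqrt{2n}$. It is a supremum of variables $W[g]$ with $\|g\|_{2}\le\sqrt{2\pi}\,w$. Proposition~\ref{P-CON} with $Q\le4^{n}$ now gives $\E Y\le Cw\sqrt{n}$. The last assertion follows from Theorem~\ref{T-MAIN}.
\end{proof}

\subsection{Response Time in Heavy Traffic}

The coefficient $\Lambda$ also controls a steady-state quantity. Take a balanced acyclic network whose only source is node $1$, and regard the departures from this node as arrivals. Add $\delta>0$ to each of its service times, so that the load on every other node becomes $\gamma/(\gamma+\delta)$. In the modified network, the limiting mean response time is
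$$
R(\delta)=\lim_{k\to\infty}\E\bigl[\|\bm{x}(k)\|-x_{1}(k)\bigr].
$$

\begin{theorem}\label{T-RES}
If the service times have finite fourth moments and $\Lambda>0$, then
$$
\frac{\Lambda^{2}}{4}\le\liminf_{\delta\to0}\delta R(\delta)\le\limsup_{\delta\to0}\delta R(\delta)\le C\Lambda^{2}.
$$
\end{theorem}

\begin{proof}
In (\ref{e-lpp}), put $j=k-k_{1}$ and number the customers backwards from $k$. This shows that the $k$th response time is distributed as $\max_{0\le j<k}(Y_{j}-j\delta)$, for a random sequence $(Y_{j})$ that depends on neither $k$ nor $\delta$. Hence $R(\delta)=\E\sup_{j\ge0}(Y_{j}-j\delta)$.

The variable $Z_{k}=\max_{j<k}Y_{j}\ge0$ is distributed as the $k$th response time for $\delta=0$. By Lemma~\ref{L-LIM} and its proof, $\E Z_{k}\sim\Lambda\sqrt{k}$, and $Z_{k}/\sqrt{k}$ converges in distribution to $Z=\sup_{\zeta}W[v_{\zeta}-v_{1}]$. With fourth moments, the same estimates show that $Z_{k}/\sqrt{k}$ is bounded in $L^{4}$, so the third moments converge.

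Comparison of two constant schedules gives $d_{1i}\le\sqrt{2\pi}\,\Lambda$ for all $i$. As $\E Z=\Lambda$, Proposition~\ref{P-CON} implies $\E Z^{3}\le C\Lambda^{3}$. Thus $\E Z_{k}^{3}\le C\Lambda^{3}k^{3/2}$ for all large $k$.

Now take $k=\lceil\Lambda^{2}/(4\delta^{2})\rceil$ in the inequalities
$$
Z_{k}-k\delta\le\sup_{j\ge0}(Y_{j}-j\delta)\le Z_{k}+\sum_{m\ge0}\bigl(Z_{2^{m+1}k}-2^{m}k\delta\bigr)^{+}.
$$
As $\delta\to0$, we have $\delta\,\E Z_{k}\to\Lambda^{2}/2$ and $k\delta^{2}\to\Lambda^{2}/4$. Since $(x-a)^{+}\le x^{3}/a^{2}$ for $x\ge0$ and $a>0$, the sum on the right has mean at most $C\Lambda^{3}k^{-1/2}\delta^{-2}\le C\Lambda^{2}/\delta$ for small $\delta$.
\end{proof}

\section{Discussion and Examples}\label{S-DEX}

We first return to the experiment in \cite[Table~1]{Kri}. The service times there can be written as
$$
\tau_{i1}=\frac{5a-1}{4}\,\xi_{i}+\frac{1-a}{4}\,(\xi_{1}+\cdots+\xi_{5}),\qquad\frac15\le a\le1,
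$$
with i.i.d.\ $\xi_{i}$. All distances $d_{ij}$, and hence $\Lambda$, are proportional to $(5a-1)/4$. For $a=1/2$, $1/3$ and $1/4$, this factor is about $0.38$, $0.17$ and $0.06$. The reported excesses of the estimate over $\gamma$, divided by the excess at $a=1$, are about $0.36$, $0.15$ and $0.05$.

In that example, all pairs of nodes are equally correlated. Consider next a tandem system with common variance $\sigma^{2}$, in which nodes at distance $h$ have correlation $\rho(h)$. Then $d(h)^{2}=2\sigma^{2}(1-\rho(h))$. Table~\ref{B-COR} lists the orders given by Theorem~\ref{T-MAIN}. They hold with absolute constants for every integer correlation length $m$ with $2\le m\le n$.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c||}
\hline\hline
$\rho(h)$, $h\ge1$ & order of $d(1)/\sigma$ & order of $\Lambda/(\sigma\sqrt{n})$\\
\hline
a constant $\rho$ & $\sqrt{1-\rho}$ & $\sqrt{1-\rho}$\\
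$\exp(-\sqrt{h/m})$ & $m^{-1/4}$ & $m^{-1/4}$\\
$\exp(-h/m)$ & $m^{-1/2}$ & $m^{-1/2}\ln^{3/4}m$\\
$(1-h/m)^{+}$ & $m^{-1/2}$ & $m^{-1/2}\ln^{3/4}m$\\
$\exp(-h^{2}/m^{2})$ & $m^{-1}$ & $m^{-1/2}$\\
\hline\hline
\end{tabular}
\caption{The coefficient $\Lambda$ for some correlation functions.}\label{B-COR}
\end{center}
\end{table}

In the first two rows, adjacent nodes determine the order of $\Lambda$. In the last row, nodes at distance about $m$ do. The autoregressive and moving average models, in the third and fourth rows, lie on the boundary between these cases. There, all dyadic distances up to $m$ contribute comparably, which produces the logarithm.

To apply Theorem~\ref{T-RES}, the source need not fit the homogeneous pattern. If $\Lambda'$ is the coefficient of nodes $2,\ldots,n$, then replacing node $1$ by node $2$ in a schedule gives $\Lambda\le\Lambda'+\sqrt{2/\pi}\,d_{12}$. Together with $\Lambda\ge\Lambda'$ and Lemma~\ref{L-ONE}, this shows that $\Lambda\asymp\Lambda'+d_{12}$. So for autoregressive service times with $2\le m<n$, under the fourth moment condition, the mean response time as $\delta\to0$ has the order
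$$
\frac{1}{\delta}\left(d_{12}^{2}+\frac{n\sigma^{2}\ln^{3/2}m}{m}\right).
$$

Theorem~\ref{T-MAIN} also says exactly when the square root law of \cite{GW} survives homogeneous dependence. For the first $n$ nodes of an infinite homogeneous line, $\Lambda=O(\sqrt{n})$ if and only if
$$
\sum_{h=1}^{\infty}\frac{d(h)^{4/3}}{h^{5/3}}<\infty.
$$
For instance, if $d(h)^{2}$ is of order $h/\ln^{\beta}h$, the condition is $\beta>3/2$. Chaining with the uniform errors $r_{m}\asymp2^{-m}$ in (\ref{e-ch}) would cover only $\beta>2$.

Two limitations should be noted. The limits in (\ref{e-exp}) and in Theorem~\ref{T-RES} are taken for a fixed network, and we have not estimated how fast they are approached as the network grows. Also, for a tandem system with a general covariance matrix, our explicit bounds may differ by a factor of order $\ln^{3/4}n$. We do not know a closed formula that is accurate within constants for all such matrices.

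\end{document}
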